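# Shallow ReLU Network Learning is Spontaneously Stochastic: A 5/2 Law for the Separation of Breakplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kernel regime, the implicit bias of a shallow network is an explicit variational problem determined by its activation function. We show that in the adaptive regime the trained network need not even depend stably on the data and the initialization. We consider ReLU networks trained with the square loss by full-batch gradient descent on high-dimensional Gaussian mixture data. A second run either omits one training point or starts from a vanishingly small perturbation of the initialization. First, we prove that the affected neurons of the two runs separate like $t^{5/2}$ at training time $t$, with upper and lower bounds that match up to a logarithm. The constants depend neither on the size of the perturbation nor on the step size, which may be arbitrarily small. Second, we prove that the separation is permanent: both runs reach zero loss, but a constant fraction of their breakplanes differ by a constant angle. Finally, we show that the law is a property of the non-linearity. It holds for activations that are flat on one side of a kink, and it fails for smooth activations and for the leaky ReLU.

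## I. Introduction

An overparameterized network can fit its training data in many ways, and the theory of *implicit bias* asks which fit gradient descent (GD) selects. In the kernel regime the answer is a minimum-seminorm interpolant [1], [2]. Sahs, Pyle, Anselmi and Patel [1] express this seminorm as a Fourier penalty set by the activation function, and they raise the prospect of similar results in the adaptive regime. There, they describe ReLU training as a flow of *breakplanes* through a velocity field that jumps at every datapoint. They classify the jumps as valley floors, ridge tops and pass-through creases, and show how valley floors gather breakplanes into clusters.

Rigorous work on the adaptive regime has gone furthest for orthogonal or nearly orthogonal inputs. It includes exact dynamics on orthogonal data [3], the implicit bias of leaky ReLU networks [4], global convergence for ReLU networks [5], and an approximate minimum-norm bias for one or two suitably initialized neurons [6]. Vardi and Shamir [7] rule out an exact regularizer for ReLU regression, but they use specially constructed data. This leaves room for a stable approximate description on typical data.

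Experiments suggest otherwise. Changing a single weight can change a trained network substantially [8], [9], and smooth activations improve reproducibility [10]. Existing proofs of instability rely on the step size. Large steps produce chaos [11], [12]. Non-smooth convex losses have a worst-case instability that vanishes with the step size over a fixed time horizon [13]. Finite perturbations of ReLU training are compared with its derivatives in [14]. Is noiseless training with small steps reproducible on typical data?

We show that it is not. A perturbation that tends to zero has an effect of order one at every small positive time. In fluid dynamics this is called *spontaneous stochasticity* [15], [16]. It is stronger than ordinary chaos, where smaller errors take longer to become visible. To our knowledge it has not previously been proved for small-step GD on a neural network.

**Main Contributions.**

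- We prove that breakplanes separate like $t^{5/2}$, up to a logarithm, after the removal of one datapoint or a vanishing perturbation of the initialization (Theorem 1).
- We prove that the difference survives to interpolation, both in the breakplanes and in the fitted function (Theorem 2).
- We show that the effect disappears when the kink is smoothed or the flat side is given a slope (Proposition 3).

## II. Setting

### A. Data and network

Fix $\alpha>0$ and $b\ge0$, and put $\kappa=\sqrt{N/D}$. The labels $y_1,\dots,y_N\in\{\pm1\}$ are fixed, and each sign occurs at least $N/3$ times. The inputs are
$$x_n=y_n\mu+g_n,\qquad g_n\sim\mathcal N(0,I_D)\ \text{independent},\qquad \|\mu\|^2\le b/\kappa .$$
This includes learnable problems: when $\|\mu\|^2=b/\kappa$, the class-mean classifier has limiting test error $\mathbb P(\mathcal N(0,1)>b)$.

The network is
$$f(x)=\frac1H\sum_{i=1}^H v_i\,\phi(\langle w_i,x\rangle),\qquad C_0\log N\le H\le N,$$
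where $C_0$ is a large constant. Half of the $v_i$ equal $1$ and half equal $-1$. As in [1], $\xi_i=w_i/\|w_i\|$ is the orientation of the $i$th breakplane. We freeze the $v_i$ and train the $w_i$, which is the adaptive extreme of the family of regimes in [1].

We call a Lipschitz activation $\phi$ **one-sided** if it vanishes on $(-\infty,0]$, and $\phi'$ is Lipschitz on some interval $(0,z_0)$ with $\phi'(0+)=1$. Examples are ReLU, the saturating ReLU and $(\tanh z)_+$. In the gradient we use $\phi'(0)=0$.

### B. Training and perturbations

The initial weights $w_i(0)\sim\mathcal N(0,\alpha^2\kappa^2I_D/D)$ are independent of each other and of the data. GD on the square loss is
$$w_i(t+\eta)=w_i(t)+\frac{\eta v_i}{D}\sum_n\big(y_n-f_t(x_n)\big)\,\phi'(\langle w_i(t),x_n\rangle)\,x_n, \tag{1}$$
and we interpolate the weights linearly between steps. In these units, fitting takes time of order one. Both the initial weights and their displacements have order $\kappa$.

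We choose a resolution $\varepsilon$ and assume
$$\frac{\log^3N}{N}\le\varepsilon\le\frac1{\log^3N},\qquad D\ge \frac{N^2\log^4N}{\varepsilon^2},\qquad 0<\eta\le\frac{\varepsilon}{\log N}. \tag{2}$$
A second run, marked by primes, differs from the first in one of two ways.

- **(I) Initialization.** It starts from $w_i'(0)=w_i(0)+\varepsilon\chi_i$, where the $\chi_i$ are independent copies of the $w_i(0)$. Every neuron is called *affected*.
- **(L) Leave one out.** It omits the term $n=1$ from (1), and we take $\varepsilon=N^{-1}\log^3N$. Neuron $i$ is *affected* if $v_i=y_1$ and $\langle w_i(0),x_1\rangle>0$. About a quarter of the neurons are affected.

The choice $D\ge N^4$, $\eta\le1/N$ always satisfies (2). In case (I), $D\ge N^2\log^{10}N$ already allows a vanishing perturbation.

## III. Adaptive Regime

### A. Grazing a ridge top

We first describe the mechanism informally. Call a datapoint *matched* to neuron $i$ if $y_n=v_i$. Once a matched point becomes active, its own gradient pushes the breakplane away, and the point stays active. While it is inactive, the breakplane is moved only by the other points. The breakplane can therefore approach the point, turn around, and narrowly miss it. In the terms of [1], a pass-through crease has become a ridge top. In non-smooth dynamics this is called grazing [17].

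By time $t$, about $tN$ points have become active. Each changes the velocity of an inactive pre-activation by about $N^{-1/2}$, in units of $\kappa$. Velocities thus drift by $\sqrt t$, and a fraction $\sqrt t$ of the inactive pre-activations turn around.

Suppose the runs differ by $e$. A turning point then falls between their two breakplanes with probability of order $e$. Such a point becomes active in only one run, where it acquires a coefficient of order $t$. This suggests
$$e^2\approx t^2\cdot\sqrt t\,e .$$
The solution $e=0$ is unstable, and the other solution is $e\approx t^{5/2}$.

### B. The separation law

Constants below depend only on $\alpha$, $b$ and $\phi$.

**Theorem 1.** *Let $\phi$ be one-sided and assume (2). There are $c,C,t_*>0$ such that, in either case (I) or (L), the following holds with probability at least $1-C/N$. For all $t\in[\varepsilon^{1/4},t_*]$ and every affected neuron $i$,*
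$$c\,t^{5/2}\ \le\ \frac{\|w_i(t)-w_i'(t)\|}{\kappa}\ \le\ C\,t^{5/2}\log\frac1t .$$
*The upper bound holds for every neuron.*

Neither $\varepsilon$ nor $\eta$ appears in these bounds. In particular, they persist as $\eta\to0$ at fixed $N$, so the effect is not caused by discretization. They also hold however large $D$ is. On exactly orthogonal inputs an inactive point never becomes active [3], so the mechanism is absent from that model, however close to orthogonal the random data are.

### C. The trained network

Let $\|\cdot\|_{L^2}$ refer to a test input $y\mu+g$ with a uniformly random label $y$.

**Theorem 2.** *Let $\phi$ be the ReLU and assume (2). In either case, with probability at least $1-C/N$, both runs converge to networks with zero training loss, and*
$$\frac1H\sum_{i=1}^H\|\xi_i(\infty)-\xi_i'(\infty)\|^2\ge c,\qquad \|f_\infty-f_\infty'\|_{L^2}\ge\frac{c\,\kappa}{\sqrt H}.$$

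For comparison, $\mathbb E\|f_0\|_{L^2}^2\asymp\kappa^2/H$. A vanishing perturbation therefore changes the fitted function by a constant fraction of the size of the entire initial function. Any formula that predicts the trained breakplanes of both runs with vanishing error must share this sensitivity.

### D. Other activation functions

**Proposition 3.** *Assume (2). Let $\phi$ be Lipschitz with Lipschitz derivative, or a leaky ReLU with slope in $(0,1)$. In either case, with probability at least $1-C/N$, every neuron satisfies*
$$\sup_{t\le1}\frac{\|w_i(t)-w_i'(t)\|}{\kappa}\le C(\varepsilon+N^{-1/2}).$$

This comparison is elementary and in the spirit of [4], [18]. SoftPlus and the leaky ReLU can approximate the ReLU as closely as desired on bounded sets. For every fixed choice of either, however, the separation in Theorem 1 is absent.

## IV. Discussion

The discontinuities that gather breakplanes at valley floors also drive them apart at ridge tops. In high dimension there are enough grazing events for this to change the learned function. A general theory of adaptive implicit bias must therefore describe a distribution of outcomes, or quantities that average over neurons.

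Our results have limits. They concern nearly orthogonal inputs, frozen output weights and networks without biases. The lower bound on the fitted function decreases with width, so it does not exclude a stable infinite-width predictor. We do not know whether the logarithm in Theorem 1 is necessary, or whether the same exponent holds when $N$ is proportional to $D$.

## Appendix

The usual leave-one-out argument is unavailable, because removing a point changes the trajectory. We use two other sources of independence. The initial pre-activation of an inactive point has no influence on training, which lets us count rare crossings (Appendix C). The randomness of the inputs supplies many turning points, uniformly over all possible histories (Appendix E).

### A. Notation and Random Events

We take $N$ large. In Appendices B–E all times are below a small constant, on which $c$ and $C$ do not depend.

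For $u\in\mathbb R^N$ write $\|u\|_N^2=N^{-1}\sum_n u_n^2$. For a path $\Gamma$ in $\mathbb R^N$ on $[0,t]$, let $\Gamma^*_n=\sup_{s\le t}|\Gamma_n(s)|$. Let $(\operatorname{var}\Gamma)_n$ be $|\Gamma_n(0)|$ plus the total variation of $\Gamma_n$. Products of vectors are coordinatewise. Set
$$\beta=\frac{\varepsilon}{\log N},\qquad G_{nm}=\frac{\langle x_n,x_m\rangle}{D},\qquad B=\frac{G-I}{\kappa},\qquad \psi(p)=p\log\frac{10}p .$$
The function $\psi$ is increasing and concave on $[0,3]$.

Choose a multiple $h$ of $\eta$ in $[\beta,2\beta]$, and let $\mathcal T=h\mathbb Z\cap[0,1]$. Choose $t_0\in\mathcal T\cap[\varepsilon^{1/3},2\varepsilon^{1/3}]$. For $t\ge t_0$, each of $\varepsilon$, $h$ and $N^{-1}\log^3N$ is at most $t^3$.

We intersect $O(N^4)$ events. Each fails with probability $O(N^{-10})$, except (E3), which fails with probability at most $1/N$.

**(E1)** Gaussian tail bounds and (2) give
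$$|G_{nm}-\delta_{nm}|\le\beta/N,\qquad |\langle\mu,x_n\rangle|\le C/\kappa,\qquad \|w_i(0)\|\asymp\kappa\asymp\|\chi_i\|,$$
$$|\langle\xi_i(0),x_n\rangle|\le C\sqrt{\log N},\qquad \langle\xi_i(0),\mu\rangle=o(1),\qquad \|(\langle\chi_i,x_n\rangle)_n\|_N\le C\kappa .$$
Moreover, all initial pre-activations in both runs have modulus at most $\beta$.

**(E2)** Every submatrix satisfies $\|B_{S,T}\|^2\le C\psi((|S|+|T|)/N)$.

This is the usual restricted isometry estimate [20]. The singular values of a $k\times D$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt D$, except with probability $2e^{-u^2/2}$ [19]. Take $u^2=Ck\log(10N/k)$ and a union bound over the sets $S\cup T$. The mean $\mu$ adds entries of size $O(1/N)$ to $B$, which preserves the estimate.

**(E3)** Each datapoint has at least $H/8$ matched neurons whose initial pre-activation is positive in both runs. This follows from Chernoff's bound. In particular, at least $H/8$ neurons are affected.

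Now fix a neuron and drop its index. Let $P$ be its set of matched points, and define
$$\zeta_n=\frac{\langle w(0),x_n\rangle}{\kappa},\qquad S_0=\{n\in P:\zeta_n>0\},\qquad Q=P\setminus(S_0\cup\{1\}),\qquad \sigma=B\mathbf 1_{S_0}.$$
Chernoff's bound gives $|S_0|,|Q|\ge N/7$. We use two descriptions of the randomness.

*Independent offsets.* Given the inputs, $\zeta\sim\mathcal N(0,\alpha^2G)$. Since $\|G-I\|\le\beta$, we may write $\zeta$ as a Gaussian vector $\bar\zeta$ of covariance $\alpha^2(G-(1-\beta)I)$ plus independent $\mathcal N(0,\alpha^2(1-\beta))$ coordinates. We may assume $\max_n|\bar\zeta_n|\le1$. The same description applies to $(\langle\chi,x_n\rangle/\kappa)_n$.

*Independent rows.* Let $J\supset S_0$ be determined by $\zeta$. Condition on $w(0)$, $\zeta$ and $(x_m)_{m\in J}$. The vectors $(\sqrt N B_{nm})_{m\in J}$, for $n\in Q\setminus J$, are then independent Gaussians. When the conditioned variables obey (E1), their means have entries $O(N^{-1/2})$, and their covariances are within $C\beta$ of $I$ in Frobenius norm. By Pinsker's inequality, replacing one row's covariance by $I$ changes its law by at most $C\beta$ in total variation.

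In particular, the $\sigma_n$ for $n\in Q$ are conditionally independent Gaussians with bounded means and variances of order one. Chernoff's bound gives the last event.

**(E4)** At least $cN$ points of $Q$ have $\sigma_n\ge2$. In case (I), at least $cN$ have both $\sigma_n\le-2$ and $\langle\chi,x_n\rangle\ge\kappa$. For each value $\lambda$ used in Lemma 4, at most $C\lambda N$ have $|\sigma_n|\le2\lambda$.

### B. Early Dynamics and a Maximal Inequality

Write
$$w(t)=w(0)+\frac1D\sum_nU_n(t)x_n,\qquad z_n=\langle w,x_n\rangle,\qquad r_n=1-y_nf(x_n).$$
Then
$$\dot U_n=vy_n\,a_n\mathbf 1[z_n>0],\qquad a_n=r_n\phi'((z_n)_+),$$
where $\phi'$ in $a_n$ is the right derivative. Here $r$, $a$ and the indicator are held at their values at the last GD step. For $n\in P$, let $\tau_n$ be the first GD time at which $z_n>0$. In case (L), set $U_1'=0$ and $\tau_1'=\infty$.

**Lemma 1.** *In both runs, $|a_n(t)-1|\le C(t+\beta)$, and $a_n$ changes by at most $C\eta$ per step. For $n\in P$, we have $\dot U_n=a_n\mathbf 1[t\ge\tau_n]$. For $n\notin P$, $U_n$ is monotone and $|U_n|\le C\beta$.*

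*Proof.* While $|a_n|\le2$ for all neurons and points, (E1) shows that each pre-activation changes by at most $3\eta$ per step. Hence $|z_n|\le\beta+3t$. This gives both bounds on $a_n$ and closes the induction for small $t$.

An active matched pre-activation increases by at least $\eta(1/2-2\beta)$ per step, so it stays active. An unmatched one satisfies $z_n\le2\beta-|U_n|$, so $U_n$ stops changing once $|U_n|>2\beta$. ∎

The next proof adapts the dyadic argument of Christ and Kiselev [21].

**Lemma 2.** *Let $\Gamma$ be a right-continuous path supported on the coordinates $T$. For every set $S$,*
$$\|\mathbf 1_S(B\Gamma)^*\|_N\le C\sqrt{\psi\big((|S|+|T|)/N\big)}\ \|\operatorname{var}\Gamma\|_N .$$

*Proof.* Put $u=\operatorname{var}\Gamma$. The path is an average of paths in which coordinate $m$ makes a single jump of size $\pm u_m$. By Minkowski's inequality it suffices to treat such a path.

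Order its jumps. Replace it by a path on $[0,1]$ in which the coordinates move one after another, with coordinate $m$ moving linearly during an interval of length $u_m^2/\sum_k u_k^2$. The new path takes all the old values. Its increment over an interval of length $2^{-l}$ has squared norm at most $2^{-l}\|u\|_N^2$.

Every initial interval is a union of dyadic intervals, at most one of each length. Thus $(B\Gamma)^*\le\sum_{l\ge0}K_l$, where $K_{l,n}$ is the largest modulus of the $n$th coordinate of $B$ applied to a level-$l$ increment.

Partition $S$ into sets $S_j$ according to the maximizing interval, and let $T_j$ be the support of its increment. Summing over nonempty $S_j$ gives $\sum_j|T_j|\le|T|+|S|$. With $q=(2|S|+|T|)/N$, (E2) and concavity give
$$\|\mathbf 1_SK_l\|_N^2\le C2^{-l}\|u\|_N^2\sum_j\psi\Big(\frac{|S_j|+|T_j|}N\Big)\le C\psi(2^{-l}q)\|u\|_N^2 .$$
Since $\psi(2^{-l}q)\le2^{-l}(1+l)\psi(q)$, summing the square roots proves the lemma. ∎

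### C. Counting Activations

Define $Y=BU$ and $Y'=Y'(0)+BU'$. Here $Y_n'(0)=\varepsilon\langle\chi,x_n\rangle/\kappa$ in case (I), and $Y'(0)=0$ in case (L). Then
$$z=\kappa(\zeta+Y)+U,\qquad z'=\kappa(\zeta+Y')+U' .$$
Let $M_n(s)=\max\{0,\max_{u\le s}Y_n(u)\}$, and define $M'$ likewise.

**Lemma 3.** *Let $\mathsf a,\mathsf b$ each denote either run, and let $s,s'\in\mathcal T$. Put*
$$A=\{n\in Q:\tau^{\mathsf a}_n\le s,\ \tau^{\mathsf b}_n>s'\},\qquad I=\{n\in Q:\tau^{\mathsf a}_n>s,\ \tau^{\mathsf b}_n>s'\},$$
*and $d_n=(M^{\mathsf a}_n(s)-M^{\mathsf b}_n(s'))_+$. With probability $1-O(N^{-10})$,*
$$c\sum_{n\in I}\min(1,d_n)-C\log N\ \le\ |A|\ \le\ C\sum_{n\in Q}\big(1+M^{\mathsf a}_n(s)\big)d_n+C\log N .$$

*Proof.* Condition on the inputs, the perturbations, the other neurons' initial weights, $\bar\zeta$, the set $Q$, and $(\zeta_n)_{n\notin Q}$. The variables $-\zeta_n$ for $n\in Q$ are independent Gaussians restricted to $[0,\infty)$. Their hazard rates at $x\ge0$ lie between $c$ and $C(1+x)$.

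Simulate run $\mathsf b$ through time $s'$. At each GD time $u$, ask for each unrevealed $n\in Q$ whether $-\zeta_n<Y^{\mathsf b}_n(u)$, and reveal $\zeta_n$ if the answer is yes. An unrevealed pre-activation is nonpositive, so it contributes zero to the output and to the gradient. The answers therefore determine the next step of the *entire network* exactly.

Now simulate run $\mathsf a$ through time $s$ in the same way, keeping all revealed values. The number of positive answers in this second simulation is $|A|$.

A question that raises the largest threshold tried for $n$ from $x$ to $x'$ succeeds with conditional probability between $c\min(1,x'-x)$ and $C(1+x')(x'-x)$. Other questions cannot succeed. Let $\Lambda$ be the sum of these probabilities in the second simulation. For each unrevealed $n$, the threshold starts at $M^{\mathsf b}_n(s')$ and rises by at most $d_n$. It rises by exactly $d_n$ if $n\in I$. Hence
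$$c\sum_I\min(1,d_n)\le\Lambda\le C\sum_Q(1+M^{\mathsf a}_n(s))d_n .$$
For $\theta=\pm1$, the quantity $\exp(\theta|A|-(\exp\theta-1)\Lambda)$ is the final value of a supermartingale started at one. Markov's inequality gives $\Lambda/2-C\log N\le|A|\le2\Lambda+C\log N$. ∎

We assume these bounds for all neurons, runs and grid times. Define
$$V_n(s)=\mathbf 1_P(n)\,(s-\tau_n)_+,\qquad \Delta=V-V',\qquad e(t)=\|\Delta(t)\|_N,$$
and let $\bar e(t)$ be the maximum of $e(t)$ over neurons. Each $\Delta_n$ has constant sign and nondecreasing modulus. Also define
$$T_0=(P\cap\{1\})\cup\{n\in S_0:\tau'_n>0\},\qquad T(t)=T_0\cup\{n\in Q:\min(\tau_n,\tau_n')\le t\}.$$
On $[0,t]$, the paths $\Delta$, $\dot V-\mathbf 1_{S_0}$ and $\dot V'-\mathbf 1_{S_0}$ are supported on $T(t)$.

Finally, split $Y=F+E$ and $Y'=F'+E'$, where $F=B(\mathbf 1_PU)$ and $F'=B(\mathbf 1_PU')$. Put $\omega=(\dot F-\sigma)^*+(\dot F'-\sigma)^*$.

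**Lemma 4.** *For $t\in\mathcal T$ with $t\ge t_0$, the following hold on $[0,t]$.*

*(a) $\|E^*\|_N\le C\beta$, $\ \|E'^*\|_N\le C\varepsilon$, $\ \|Y^*\|_N+\|Y'^*\|_N\le Ct$, and $\|(Y'-BV')^*\|_N\le Ct^2$.*

*(b) $|T_0|\le C\varepsilon N$ and $|T(t)|\le CtN$.*

*(c) $\|r-r'\|_N\le C(\bar e(t)+t^3)$, and*
$$\|\operatorname{var}(U-U'-\Delta)\|_N+\|(Y-Y'-B\Delta)^*\|_N\le C(t\,\bar e(t)+t^3).$$

*(d) $\|\omega\|_N\le C\sqrt t$. For a suitable constant $C_1$, at most $tN$ points have $\omega_n>\lambda:=C_1\sqrt{t\log(1/t)}$.*

*Proof.* (a) This follows from (E1) and Lemmas 1 and 2.

(b) Apart from $n=1$, a point of $T_0$ has $0<\zeta_n\le-Y_n'(0)$. By independent offsets, these events are conditionally independent, with probabilities at most $C|Y_n'(0)|$. Chernoff's bound gives the first claim. For the second, apply Lemma 3 with $s=t$, $s'=0$ and $\mathsf b$ the first run, and use (a).

(c) Let $u$ be the maximum of $\|U-U'\|_N$ over all neurons and all times up to $t$. Then $\|r-r'\|_N+\|a-a'\|_N\le C(u+\beta)$. On $P$,
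$$\dot U-\dot U'-\dot\Delta=(a-1)\dot\Delta+(a-a')\dot V' .$$
Together with Lemma 1, this gives
$$\|\operatorname{var}(U-U'-\Delta)\|_N\le C(t\,e(t)+tu+\beta).$$
For small $t$ it follows that $u\le C(\bar e(t)+\beta)$. Substitute this bound and apply Lemma 2.

(d) We have
$$\dot F-\sigma=B(\dot V-\mathbf 1_{S_0})+B((a-1)\dot V),$$
and likewise for $F'$. The two paths to which $B$ is applied have variation of norm $O(\sqrt t)$ and $O(t)$, respectively. The first is supported on $T(t)$. Lemma 2 gives $\|\omega\|_N\le C\sqrt t$. It also gives $\|\mathbf 1_S\omega\|_N\le Ct\sqrt{\log(1/t)}$ whenever $|S|=\lceil tN\rceil$. For large $C_1$, such a set cannot consist of points with $\omega_n>\lambda$. ∎

### D. The Upper Bound

**Lemma 5.** *For $t\in\mathcal T$ with $t\ge t_0$,*
$$\bar e(t)\le Ct^{5/2}\log\frac1t,\qquad \frac1N\sum_n|\Delta_n(t)|\le Ct\,(e(t)+t^3).$$

*Proof.* Put $\delta=(Y-Y')^*$ and $R=E^*+E'^*$. Lemmas 2 and 4 give
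$$\|\delta\|_N\le C(e+t\bar e+t^3),\qquad \|R\|_N\le Ct^3 .$$

Suppose point $n$ has become active in exactly one run at $k$ grid times in $[0,t]$. Then $|\Delta_n(t)|\le(k+1)h$, so $\Delta_n(t)^2\le Ch^2(1+\binom k2)$. Sum over $n\in Q$, apply Lemma 3 to each pair of grid times, and add the contribution of $T_0$. This gives
$$e^2\le\frac CN\sum_{n\in Q}(1+Y^*_n+Y'^*_n)J_n+Ct^5, \tag{3}$$
where
$$J_n=h^2\sum_{\substack{s,s'\in\mathcal T\\ s<s'\le t}}\Big[(M_n(s)-M_n'(s'))_++(M_n'(s)-M_n(s'))_+\Big].$$
We always have $J_n\le Ct^2\delta_n$. By Cauchy–Schwarz, the terms containing $Y^*$ or $Y'^*$ contribute at most $Ct^3(\bar e+t^3)$. For the remaining sum we distinguish three kinds of points.

*Points with $|\sigma_n|\le2\lambda$ or $\omega_n>\lambda$.* There are at most $C\lambda N$ of them. By Cauchy–Schwarz and Lemmas 2 and 4(c), they contribute at most
$$Ct^2\sqrt\lambda\,\Big(\sqrt{\psi(C\lambda)}\,e+t\bar e+t^3\Big)\le Ct^{5/2}\log(1/t)\,\bar e+Ct^5 .$$

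*Other points with $\sigma_n<0$.* Both $F_n$ and $F_n'$ decrease. Hence $M_n,M_n'\le R_n$, and the contribution is at most $Ct^5$.

*Other points with $\sigma_n>0$.* Both $F_n$ and $F_n'$ have slope at least $\lambda$. Each positive part in $J_n$ is therefore at most $(\delta_n+2R_n-\lambda(s'-s))_+$. Thus $J_n\le Ct(\delta_n+R_n)^2/\lambda$, and the contribution is at most $C\sqrt t\,(\bar e^2+t^6)$.

Maximizing (3) over neurons gives
$$\bar e^2\le Ct^{5/2}\log(1/t)\,\bar e+C\sqrt t\,\bar e^2+Ct^5,$$
which proves the first claim.

In particular, $\|\delta\|_N\le C(e+t^3)$. Now sum $|\Delta_n(t)|\le(k+1)h$ over $T(t)\cap Q$, and apply Lemma 3 with $s=s'$. We obtain
$$\frac1N\sum_n|\Delta_n(t)|\le\frac{h|T(t)|+t|T_0|}N+Ct\Big(\|\delta\|_N+\frac{\log N}N\Big),$$
which proves the second claim. ∎

The displayed error in Lemma 4(c) is now $O(t^3)$. Interaction between neurons is thus smaller than the separation we wish to prove.

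### E. The Lower Bound

Put $\rho(t)=e(t)/t^{5/2}$.

**Lemma 6.** *There is $c_1>0$ with the following property. If $t\in\mathcal T$, $t\ge t_0$ and $\rho(t)\ge\max\{t^{1/8},\log^{-7/4}N\}$, then*
$$\rho(8t)\ge\min\{2\rho(t),\ c_1\sqrt{\rho(t)}\}.$$

*Proof.* Write $e=e(t)$, and apply the preceding lemmas on $[0,8t]$. We may assume $\rho(8t)\le2\rho(t)$. Since $e\ge t^3$, Lemma 5 gives
$$\|\Delta(8t)\|_N\le Ce,\qquad \frac1N\sum_m|\Delta_m(8t)|\le Cte. \tag{4}$$

*Step 1: many points become active.* By (E4) and Lemma 4, at least $cN$ points of $Q\setminus T(8t)$ have $\sigma_n\ge2$, $\omega_n\le1$ and $E'^*_n\le t/4$. Each has $M_n'(3t)-M_n'(2t)\ge t/2$. Lemma 3, with the second run in both roles, gives
$$|\{m\in P:2t\le\tau_m'\le3t\}|\ge ctN. \tag{5}$$

*Step 2: there are few possible histories.* A *pattern* consists of a set $T\subset P$ with $|T|\le CtN$, and two times in $[0,8t]$ for each $m\in T$. The times are multiples of $t/\lceil t^{-3}\rceil$. Outside $T$, both times equal $0$ on $S_0$ and $8t$ on $P\setminus S_0$. There are at most $\exp(CNt\log(1/t))$ patterns.

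Read as activation times, a pattern defines paths $\widetilde V,\widetilde V',\widetilde\Delta$ and a number $\tilde e=\|\widetilde\Delta(t)\|_N$. Call it *admissible* if $\tilde e>0$ and it satisfies (4) and (5), with the constants relaxed by a factor of two.

The true history gives an admissible pattern: take $T=T(8t)$, cap the times at $8t$, and round them. Rounding changes each coordinate by a monotone path of size at most $t^4$. Thus $\tilde e\ge e/2$, and Lemmas 2, 4 and 5 give
$$\|(Y'-B\widetilde V')^*\|_N\le Ct^2,\qquad \|(Y-Y'-B\widetilde\Delta)^*\|_N\le Ct^3. \tag{6}$$

*Step 3: every admissible pattern has many turning points.* Condition on $w(0)$ and $\zeta$, and fix an admissible pattern. Call $n\in Q\setminus T$ *good* if both of the following hold:

- $(B\widetilde V')_n$ has slope at least $\sqrt t$ on $(0,2t)$, and at most $-\sqrt t$ on $(3t,8t)$;
- $(B\widetilde\Delta)_n\ge\tilde e$ on $[t,8t]$.

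Use independent rows with $J=S_0\cup T$. Up to an error $C\beta$ in probability, the entries $\gamma_m=\sqrt NB_{nm}$ are independent Gaussians with variance one and means $O(N^{-1/2})$. For $u\in\mathbb R^T$ put
$$W_u(s)=\frac1{\sqrt N}\sum_{m\in T}u_m\mathbf 1[\tilde\tau_m'\le s],\qquad Z_u(s)=\frac1{\sqrt N}\sum_{m\in T}u_m\widetilde\Delta_m(s).$$
Then $(B\widetilde\Delta)_n=Z_\gamma$. The slope of $(B\widetilde V')_n$ is $\tilde\sigma+W_\gamma$, where $\tilde\sigma=N^{-1/2}\sum_{m\in S_0\setminus T}\gamma_m$ is independent of $\gamma_T$.

For a large constant $K$, the symmetric set
$$\mathcal E=\{u:\ \sup|W_u|\le K\sqrt t,\ \ \sup|Z_u|\le K\tilde e\}$$
has standard Gaussian measure at least $1/2$. For $W$ this follows from Doob's $L^2$ inequality. For $Z$ it follows from the same inequality and (4), after writing $\widetilde\Delta$ as an average of single-jump paths.

Let $S_1=\{m\in T:2t\le\tilde\tau'_m\le3t\}$, and consider the Euclidean unit vectors
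$$u_1=-\frac{\mathbf 1_{S_1}}{\sqrt{|S_1|}},\qquad u_2=\frac{\widetilde\Delta(t)}{\sqrt N\,\tilde e}.$$
By (5), $W_{u_1}$ vanishes before $2t$ and is at most $-c_2\sqrt t$ after $3t$, for a constant $c_2>0$. By monotonicity of the coordinates, $Z_{u_2}\ge\tilde e$ after time $t$. The second bound in (4) makes the cross terms small:
$$|W_{u_2}|\le Ct,\qquad |Z_{u_1}|\le C\sqrt t\,\tilde e .$$

Set $u=c_2^{-1}(2K+5)u_1+(K+2)u_2$. For small $t$, the point $n$ is good whenever
$$\gamma_T\in\mathcal E+u\qquad\text{and}\qquad (K+2)\sqrt t\le\tilde\sigma\le(K+3)\sqrt t .$$
Translating a symmetric set by a vector $p$ multiplies its standard Gaussian measure by at least $\exp(-\|p\|^2/2)$. Both $u$ and the mean of $\gamma_T$ have bounded norm, so the first event has probability at least $c$. The second has probability at least $c\sqrt t$. Since $\beta\le t^3$, each point is good with probability at least $c\sqrt t$.

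The rows are conditionally independent. Hence at least $c\sqrt tN$ points are good, except with probability $\exp(-c\sqrt tN)$. For small $t$ we have $t\log(1/t)\ll\sqrt t$, so a union bound makes this true for all admissible patterns at once. It therefore holds for the pattern produced by training.

*Step 4: turning points create disagreements.* Discard the good points for which
$$(Y'-B\widetilde V')_n^*>t^{3/2}/3\qquad\text{or}\qquad (Y-Y'-B\widetilde\Delta)^*_n>e/4 .$$
By (6), their number is at most $CN(t+t^6/e^2)\le CNt^{3/4}$. At least $c\sqrt tN$ good points remain.

For each of them, $Y_n'$ attains a positive maximum over $[0,8t]$ inside $[t,4t]$. On that interval, $Y_n-Y_n'\ge e/4$. Thus
$$M_n(4t)-M_n'(8t)\ge e/4 .$$
These points lie outside $T(8t)$, so Lemma 3 gives
$$|\{n\in Q:\tau_n\le4t,\ \tau_n'>8t\}|\ge c\sqrt t\,eN-C\log N .$$
The last term is negligible, because $\sqrt t\,eN=\rho(t)t^3N\ge\log^{5/4}N$. Every point counted has $\Delta_n(8t)\ge4t$. Therefore $e(8t)^2\ge ct^{5/2}e$, which proves the lemma. ∎

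**Proof of Theorem 1.** Fix an affected neuron. In case (L), $\tau_1=0$ and $\tau_1'=\infty$. Thus $e(t_0)\ge t_0/\sqrt N$, and $\rho(t_0)\ge c\log^{-3/2}N$.

In case (I), apply (E4) and Lemma 4 on $[0,t_0]$. At least $cN$ points of $Q\setminus T(t_0)$ satisfy
$$\sigma_n\le-2,\qquad \omega_n\le1,\qquad E_n^*\le\varepsilon/2,\qquad Y_n'(0)\ge\varepsilon .$$
Each has $M_n'(0)-M_n(t_0)\ge\varepsilon/2$. By Lemma 3, at least $c\varepsilon N$ points have $\tau_n'=0$ and $\tau_n>t_0$. Thus $\rho(t_0)\ge c$.

Let $t_j=8^jt_0$. Lemma 6 gives, by induction,
$$\rho(t_j)\ge\min\{2^j\rho(t_0),\ c_1^2/4\}.$$
We check its hypothesis along the way. Once this lower bound is a constant, the hypothesis holds at all sufficiently small times. In case (I) this is so from the start. In case (L) it takes $O(\log\log N)$ steps, during which $t_j\le N^{-1/4}$ and the lower bound is at least $c\log^{-3/2}N$.

Since $e$ is nondecreasing, $e(t)\ge ct^{5/2}$ on $[\varepsilon^{1/4},t_*]$. The upper bound of Lemma 5 extends between grid times in the same way. Finally, (E1) and Lemma 4(c) give
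$$\|w(t)-w'(t)\|/\kappa=(1+O(\beta))\,e(t)+O(t^3).$$
Decreasing $t_*$ completes the proof. ∎

### F. Proof of Theorem 2

*Convergence.* We use the persistence of active points, as in [5]. In the second run of case (L), omit the index $1$ from this part. For the ReLU, (E1) gives
$$r_n(t+\eta)=(1-\eta p_n(t))\,r_n(t)+\eta\theta_n(t),\qquad |\theta_n(t)|\le\beta\|r(t)\|_\infty. \tag{7}$$
Here $p_n\le1$, and $p_n$ is at least the fraction of neurons active on $x_n$ at both ends of the step.

While the pairs in (E3) stay active, $p_n\ge1/8$. Solving (7) then gives, at $t=k\eta$,
$$\|r(t)\|_\infty\le2(1-\eta/10)^k,\qquad r_n(t)\ge(1-\eta)^kr_n(0)-80\beta(1-\eta/10)^k. \tag{8}$$
In particular, $r_n\ge1/4$ up to time $1$. An active matched pre-activation therefore increases at rate at least $1/5$ up to time $1$. By (8), it can lose at most $C\beta$ in total afterwards.

By induction, every matched pair activated by time $1/2$ stays active forever, and (8) always holds. Thus the loss tends to zero, the coefficients converge with $|U_{in}|\le20$, and $\|w_i(\infty)\|\le C\kappa$.

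*The weights retain the activation times.* For matched pairs $(i,n)$ with $n\ne1$, define
$$L_{in}=\int_0^\infty r_n\,ds-U_{in}(\infty)=\int_0^\infty r_n\mathbf 1[z_{in}\le0]\,ds,$$
and set $L_{in}=0$ otherwise. Fix a small constant $t$. If $\tau_{in}\le t$, then $L_{in}=\int_0^{\tau_{in}}r_n\,ds$. If $\tau_{in}>t$, then $L_{in}\ge\int_0^tr_n\,ds-C\beta$ by (8). Therefore, for $n\neq1$,
$$|L_{in}-L'_{in}|\ge\frac14|\Delta_{in}(t)|-\int_0^t|r_n-r_n'|\,ds-C\beta .$$
For an affected neuron, the bounds already proved give
$$\|L_i-L_i'\|_N\ge ct^{5/2}-Ct^3-o(1)\ge c'>0 .$$

By (E3), for each $n\ne1$ the number $\int_0^\infty(r_n-r_n')\,ds$ equals $U_{kn}(\infty)-U_{kn}'(\infty)$ for at least $H/8$ neurons $k$. Hence
$$cH\le\sum_i\|L_i-L_i'\|_N^2\le C\sum_i\|U_i(\infty)-U_i'(\infty)\|_N^2 .$$
By (E1), it follows that $\sum_i\|w_i(\infty)-w_i'(\infty)\|^2\ge cH\kappa^2$.

*Breakplanes.* All weights below are final unless marked otherwise. Let $\Pi$ project onto the orthogonal complement of the inputs and the $\chi_i$. Then $\Pi w_i=\Pi w_i'=\Pi w_i(0)$.

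Given $\Pi$, these are independent Gaussian vectors in dimension at least $D-2N$. By the singular value bound in (E2), the matrix with these columns has least singular value at least $c\kappa$. In particular,
$$\|\xi_i-\xi_i'\|\ge\|\Pi(\xi_i-\xi_i')\|\ge c\kappa\,\Big|\frac1{\|w_i\|}-\frac1{\|w_i'\|}\Big| .$$
Thus $\|w_i-w_i'\|\le C\kappa\|\xi_i-\xi_i'\|$, which proves the first inequality of the theorem.

*The fitted function.* Let $\varphi$ be the standard normal density, and put $\varphi_i=\varphi(\langle\xi_i,\mu\rangle)$. By (E1) and $|U_{in}|\le20$, we have $|\langle\xi_i,\mu\rangle|\le C$ in both runs. Hence $\varphi_i,\varphi_i'\ge c$. Gaussian integration by parts gives
$$\mathcal M:=\mathbb E_g\big[f_\infty(\mu+g)(gg^\top-I)\big]=\frac1H\sum_iv_i\varphi_i\,\xi_iw_i^\top .$$
Unit vectors satisfy $\|\varphi_i\xi_i-\varphi_i'\xi_i'\|^2\ge\varphi_i\varphi_i'\|\xi_i-\xi_i'\|^2$. Bessel's inequality for the second Hermite component now yields
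$$\|f_\infty-f'_\infty\|_{L^2}^2\ge\frac14\|(\mathcal M-\mathcal M')\Pi\|_F^2\ge\frac{c\kappa^2}{H^2}\sum_i\|\xi_i-\xi_i'\|^2\ge\frac{c\kappa^2}H .\qquad∎$$

### G. Proof of Proposition 3

Since $\phi$ is Lipschitz, Grönwall's inequality bounds all $U_{in}$ on $[0,1]$. By (E1), $z_{in}=U_{in}+O(\beta)$ in both runs.

Suppose $\phi'$ is Lipschitz. For each $n\ne1$, both $(U_{in})_i$ and $(U'_{in})_i$ start at zero and follow the Euler scheme of
$$\dot u_i=v_i\Big(y_n-\frac1H\sum_kv_k\phi(u_k)\Big)\phi'(u_i),$$
up to an error $O(\beta)$ in the vector field. This field is Lipschitz in the maximum norm on bounded sets, uniformly in $H$. Hence $U_{in}-U_{in}'=O(\beta)$.

For the leaky ReLU with slope $\ell$, (7) holds with $p_n\in[0,1]$, so $r_n\ge1/4$ on $[0,1]$. For $n\neq1$, each $v_iy_nz_{in}$ therefore increases at rate at least $\ell/5$, and is positive after time $C\beta$. From then on, the two runs have the same activation pattern on $x_n$, and $p_n=p_n'=(1+\ell^2)/2$. It follows that $r_n-r_n'=O(\beta)$ and $U_{in}-U'_{in}=O(\beta)$.

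In both cases, the index $n=1$ contributes $O(N^{-1/2})$ to $\|U_i-U_i'\|_N$. The initial weights differ by $O(\varepsilon\kappa)$, and (E1) gives the claim. ∎
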